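# The Cost of Size Queries in Linearizability Monitoring

Claude

*Autonomous unpublished manuscript*

### Hardness and Tractability for Unambiguous Set, Priority Queue, Stack and Queue Histories

**Abstract.** Lee and Mathur showed that linearizability of set, stack, queue and priority queue histories can be monitored in O(n log n) time when the histories are *unambiguous*, that is, when each value is added once and removed at most once. The only size query in their interfaces reports that the object is empty. We determine which further size queries preserve tractability on unambiguous histories.

If an emptiness query may also answer "no", monitoring becomes NP-complete for sets and priority queues with unboundedly many processes. The same holds for failed insertions at any fixed capacity K ≥ 2. For stacks and queues we give polynomial-time algorithms for both extensions, although both fall outside the decrease-and-conquer framework.

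Without a capacity bound, exact size queries make all four problems NP-complete. For queues this holds with only three processes, and failed enqueues can replace size queries if the capacity is part of the input. With two processes, these queue problems are solvable in polynomial time.

## 1 Introduction

Linearizability [9] requires that the operations of a concurrent object appear to take effect one at a time, each between its invocation and its response. The *monitoring* problem asks whether one recorded history meets this requirement. It is NP-complete already for registers [7], and two restrictions are known to help. For unambiguous histories, Lee and Mathur [10] give log-linear monitors for sets, stacks, queues and priority queues. For a fixed number of processes, they give polynomial-time monitors even when values repeat [11].

The algorithms of [10] support peeks and failed removals. A failed removal is modelled by an operation `empty`, which also stands for an emptiness query that answers "yes". Libraries usually offer more. An emptiness query can answer "no", an insertion into a bounded buffer can fail, and a client can ask for the size. We call the corresponding operations `nonempty`, `full` and `size`. They carry no value and change no state, so one might expect them to be removed by preprocessing, as `empty` is. In this work we show that, unless P = NP, this is impossible in general. Table 1 summarizes the results.

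| | Methods of [10] | With `nonempty` | With `full`, fixed capacity K ≥ 2 | With `size`, no capacity |
|---|---|---|---|---|
| set | O(n log n) [10] | NP-complete | NP-complete | NP-complete |
| priority queue | O(n log n) [10] | NP-complete | NP-complete | NP-complete |
| stack | O(n log n) [10] | in P | in P | NP-complete |
| queue | O(n log n) [10] | in P | in P | NP-complete |

*Table 1. Monitoring unambiguous histories with any number of processes.*

As our first contribution, **(C1)** *we show that letting an emptiness query answer "no" makes unambiguous monitoring NP-complete for sets and priority queues* (Theorem 4.2). Unambiguity identifies the add operation that explains a peek or a removal. It does not identify the value that explains a `nonempty`, and different `nonempty` operations compete for the same values.

As our second contribution, **(C2)** *we give polynomial-time monitors for unambiguous stack and queue histories with `nonempty`, and with all of these queries when the capacity is fixed* (Theorems 5.2, 6.1 and 7.2). In these types, two values can trade places whenever their time intervals allow it. This yields linearizations that split recursively into pieces whose value sets have short descriptions.

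As our third contribution, **(C3)** *we show that queue monitoring with `size`, or with `full` and a capacity given in the input, is NP-complete on unambiguous histories of three processes* (Theorem 6.5). The two known restrictions therefore do not suffice even when imposed together. Two processes are tractable (Theorem 6.6).

## 2 Preliminaries

### 2.1 Histories and Operations

We use the model of [10]. A history H is a set of n completed operations. An operation o has a process, a method, possibly a value, and rational *timestamps* inv(o) < res(o). Operations of one process do not overlap. When we say that o *contains* a time or *lies within* a set, we refer to the open interval (inv(o), res(o)).

A *linearization* ℓ assigns distinct times to the operations, each inside its own interval. It is *legal* if the resulting sequence belongs to the sequential specification. H is *linearizable* if it has a legal linearization. H is *unambiguous* if each of its values has exactly one add operation and at most one remove operation.

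### 2.2 Sequential Specifications with Observers

All objects start empty. Stacks, queues and priority queues have their usual add, remove and `peek` methods, and a priority queue serves its largest value. Sets have insertion, deletion and membership queries.

An *observer* has no value and leaves the state unchanged:

- `empty` is enabled when no value is stored.
- `nonempty` is enabled when at least one value is stored.
- `size`(j) is enabled when exactly j values are stored.
- `full`, in an object of capacity K, is enabled when exactly K values are stored. Adds are then disabled.

An object has no capacity bound unless one is mentioned. All our monitoring problems are in NP, since one can guess the order of the operations.

**Observers interact.** Let the add and the remove of a single value both span the whole history. Let a third process execute `nonempty`, `empty`, `nonempty`. Any two of these observers can be satisfied together, but all three cannot. Moreover, deleting v from the legal sequence add(v) · `nonempty` makes it illegal. So the extended types are not *container types* in the sense of [10], and the decrease-and-conquer algorithm does not apply.

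### 2.3 Standardizing Stack and Queue Histories

The following conventions are used in Sections 5.1, 6.1 and 7.

**Matching.** As in [10], we append mutually concurrent removes for all values that lack one, after every other operation. This does not affect linearizability. Histories without values are trivial, so we assume there is at least one value.

**Grid points.** Between every two consecutive timestamps we fix 2n points, alternately called *add points* and *remove points*. Any linearization can be shifted, without changing its order, so that adds lie on add points and removes on remove points. We consider only such linearizations.

**Lifetimes.** Let b_v be the earliest response and c_v the latest invocation among the operations of v. In a legal linearization, the *lifetime* [s_v, t_v] of v runs from its add to its remove. All operations of v take effect in the lifetime, so

$$s_v<b_v \quad\text{and}\quad c_v<t_v. \tag{1}$$

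The *busy periods* are the components of the union of the lifetimes. The *idle periods* are the closures of the components of its complement. The two kinds alternate and have positive length, which gives the following.

**Proposition 2.1.** *A legal linearization of the other operations extends to the `empty` and `nonempty` operations iff no `empty` lies within a busy period and no `nonempty` lies within an idle period.*

## 3 Finding Walks That Use Each Value Once

Our algorithms represent candidate linearizations as walks in a graph of polynomial size. The graph checks every requirement except that no value is used twice. Remembering the used values would take exponentially many states. In this section we identify walks for which that is unnecessary.

Let U be a finite set. A *listing* is a sequence that contains each element of U exactly once.

**Definition 3.1 (Tame listings).** Let 𝒮 be a family of subsets of U. A listing u_1, …, u_m is *𝒮-tame* if there is a total order ≺ on U such that, for every i, the family 𝒮 contains both

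$$\mathrm{Before}_i=\{u_j : j<i,\ u_j\prec u_i\}\quad\text{and}\quad \mathrm{After}_i=\{u_j : j>i,\ u_j\prec u_i\}.$$

**Lemma 3.2.** *Let G be a directed graph with a source and a sink, in which some edges carry labels from U. There is an algorithm, polynomial in |G|, |U| and |𝒮|, with two properties:*

1. *It accepts if some source-to-sink walk spells an 𝒮-tame listing.*
2. *It rejects if no source-to-sink walk spells a listing.*

The algorithm removes the ≺-largest value and recurses on the two sides. To apply it, we must show that a tame listing exists whenever any listing does. An exchange argument shows this when the available values change monotonically.

**Definition 3.3 (Monotone graphs).** A *monotone graph* is a DAG with designated initial and final nodes, and with sets A_x, B_x ⊆ U at each node x. Every edge x → y satisfies A_x ⊆ A_y and B_x ⊆ B_y. A path x_1, …, x_k from an initial node to a final node is *represented* if there are distinct u_1, …, u_k with u_i ∈ A_{x_i} ∖ B_{x_i}.

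Intuitively, A_x holds the values that have become available and B_x those that have expired.

**Lemma 3.4.** *Whether a monotone graph has a represented path can be decided in polynomial time.*

## 4 The `set` and `priority-queue` data structures

We reduce from Exact Cover by 3-Sets [5]. The input consists of r ≥ q three-element subsets of {1, …, 3q}, and the question is whether q of them are pairwise disjoint. Put m = 6q. For a triple S, let

$$S^*=S\cup\{m+1-x : x\in S\}.$$

This set has six elements, and their sum is 3(m+1).

**Tokens.** The history has m *ordinary tokens*, one of each *level* 1, …, m, and r − q *wildcard tokens* of level 0. Each token is a distinct value. Its add and its remove run on separate processes, and both span the whole history.

**Probes.** For an integer j ≥ −1, the sequence probe(j) verifies that the tokens of level above j are absent.

- In a priority queue, it adds and then removes a fresh value of level j + ½. Priorities are ordered by level, with ties broken arbitrarily.
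- In a set, it performs an unsuccessful membership query for each token of level above j.

In both types, a token that is stored throughout probe(j) has level at most j. Conversely, the probe can run whenever no stored value has level above j.

**The observing process.** Define

> block(j) = `nonempty` · probe(j) · `nonempty`.

For a triple S with S* = {j_1, …, j_6}, its *segment* is

> block(j_1) · probe(0) · block(j_2) · probe(0) ⋯ probe(0) · block(j_6) · probe(−1).

One further process executes the r segments in sequence. The resulting history is unambiguous. A wildcard can explain a whole segment, whereas an ordinary token can explain at most one block.

**Lemma 4.1.** *This history is linearizable iff q of the triples are pairwise disjoint.*

**Theorem 4.2 (C1).** *Monitoring unambiguous histories, with no bound on the number of processes, is NP-complete for sets and for priority queues under each of the following extensions:*

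1. *the observer `nonempty`;*
2. *the observer `size`;*
3. *any fixed capacity K ≥ 2, with the observer `full`.*

The priority queue history has O(r) operations and uses neither `peek` nor `empty`. Hence a monitor running in time 2^{o(n)} would solve Exact Cover by 3-Sets in time 2^{o(r)}.

## 5 The `stack` data structure

### 5.1 Monitoring unambiguous stack histories with `nonempty`

A busy period of a stack is the lifetime of its bottom value. We therefore search only for the bottom values, and insert the other values afterwards.

A time t that is not a timestamp is *blocked by v* if b_v < t < c_v. It is *free* if no value blocks it. Let U be the set of values v such that every peek of v contains a non-timestamp that is blocked by no value other than v.

**The graph.** A node is a pair (s, t), where s is a free add point, t > s is a free remove point, and no `empty` lies within [s, t].

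- There is an edge (s, t) → (s′, t′) if t < s′ and no `nonempty` lies within [t, s′].
- The node (s, t) is initial if no `nonempty` lies within (−∞, s].
- It is final if no `nonempty` lies within [t, ∞).

The following sets make the graph monotone:

$$A_{(s,t)}=\{v\in U : \mathrm{inv}(\mathtt{push}(v))<s \text{ and } c_v<t\},$$

$$B_{(s,t)}=\{v\in U : b_v<s \text{ or } \mathrm{res}(\mathtt{pop}(v))<t\}.$$

**Lemma 5.1.** *An unambiguous stack history H with observers `empty` and `nonempty` is linearizable iff all of the following hold:*

1. *H without its observers is linearizable.*
2. *Every `empty` contains a free time.*
3. *The graph has a represented path.*

The stack monitor of [10] decides the first condition in O(n log n) time, and Lemma 3.4 decides the third.

**Theorem 5.2 (C2).** *Unambiguous stack histories with `push`, `pop`, `peek`, `empty` and `nonempty` can be monitored in polynomial time.*

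### 5.2 Hardness with `size`

Exact size queries force the height of the stack to visit given numbers within given time windows. This is a change of coordinates away from the travelling salesman problem on a line with time windows [13].

**Theorem 5.3.** *Monitoring unambiguous stack histories with `push`, `pop` and `size`, with no bound on the number of processes, is NP-complete.*

## 6 The `queue` data structure

### 6.1 Monitoring unambiguous queue histories with `nonempty`

Let U be the set of all m values. Suppose the i-th enqueue takes effect at e_i and the i-th dequeue at d_i, and put d_0 = −∞. The i-th value is then at the front during (max(e_i, d_{i−1}), d_i). A path in our graph chooses these times, and its representatives choose the values.

**The graph.** A node is a tuple (i, e, d, d⁻, ρ) with 1 ≤ i ≤ m. Here e is an add point and d > e is a remove point. The entry d⁻ records the previous dequeue, and ρ records the start of the current busy period.

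- We delete the node if an `empty` lies within [ρ, d], or if d⁻ < e and a `nonempty` lies within [d⁻, e].
- There is an edge to (i+1, e′, d′, d, ρ′) if e < e′ and d < d′. Here ρ′ = e′ if d < e′, and ρ′ = ρ otherwise.
- The node is initial if i = 1, d⁻ = −∞ and ρ = e.
- It is final if i = m and no `nonempty` lies within [d, ∞).

The set A of the node contains v if inv(`enq`(v)) < e and c_v < d. The set B contains v if res(`enq`(v)) < e, or res(`deq`(v)) < d, or some peek of v responds before max(e, d⁻). Both sets grow along edges.

We have v ∈ A ∖ B exactly when v can be enqueued at e, dequeued at d, and have all its peeks placed while it is at the front. A represented path has m nodes, so it uses every value. By Proposition 2.1, such a path exists iff the history is linearizable. Lemma 3.4 now gives the following.

**Theorem 6.1 (C2).** *Unambiguous queue histories with `enq`, `deq`, `peek`, `empty` and `nonempty` can be monitored in polynomial time.*

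### 6.2 Hardness with three processes

**Overview.** One process keeps the queue just below its capacity. For each Boolean variable, a second process handles one value with a slow enqueue and a slow dequeue. This value can fill the queue by entering early or by leaving late, but FIFO order prevents it from doing both. A third process issues one `full` per clause. We first need formulas whose literals appear in a suitable order.

**Definition 6.2 (Layered formulas).** Consider a CNF formula on y_1, …, y_N, together with a *row* r_i ∈ {1, …, N} for each variable. Put the literal y_i in cell (r_i, i) and the literal ¬y_i in cell (r_i + 1, i). Order the 2N literals lexicographically by cell. The formula is *layered* if:

1. every clause consists of consecutive literals; and
2. whenever two clauses intersect, both have at least two literals, and they share only the last literal of one and the first literal of the other.

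**Lemma 6.3.** *Satisfiability of layered formulas is NP-hard.*

**The base execution.** Given a layered formula, put D = 5N, K = 2D and L = K − 1. The literal in cell (r, i) has *position* rD + 5i. Distinct positions differ by at least 5, and the position of ¬y exceeds that of y by D.

The base execution is sequential. It enqueues u_1, …, u_L and then performs *steps* j = 1, 2, …, continuing three steps past the largest position. Step j is

$$\mathtt{deq}(u_{2j-1})\cdot\mathtt{deq}(u_{2j})\cdot\mathtt{enq}(u_{2j+L-1})\cdot\mathtt{enq}(u_{2j+L}).$$

Consecutive operations are separated by gaps of positive length. The gap between steps j and j+1 is *pause j*. The size is L during pauses and is less than L strictly inside a step.

**Variables.** The *window* of a literal at position j is the time spanned by steps j−2, …, j+2. Windows are pairwise disjoint.

Let y have position j, and put v_y = u_{2j+L}. The enqueue of v_y is the last operation of step j. Its dequeue is the first operation of step j + D. Stretch the enqueue to the window of y and the dequeue to the window of ¬y, and give both to process 2. All other base operations belong to process 1.

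**Clauses.** A positive literal at position j *owns* pauses j−2 and j−1. A negative literal at position j owns pauses j and j+1.

For each clause, process 3 performs one `full`. It runs from the start of the second pause of the first literal to the end of the first pause of the last literal. For a unit clause, it occupies the first pause of the literal.

By Definition 6.2, these operations do not overlap. Each contains a pause of every literal in its clause and meets no window of any other literal.

**Lemma 6.4.** *This history is linearizable for a queue of capacity K iff the formula is satisfiable. The same holds for a queue without capacity if each `full` is replaced by `size`(K).*

**Theorem 6.5 (C3).** *Monitoring unambiguous queue histories of three processes is NP-complete in each of these settings:*

1. *the methods are `enq`, `deq` and `full`, and the capacity is part of the input, even in unary;*
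2. *the methods are `enq`, `deq` and `size`, and there is no capacity.*

### 6.3 Monitoring with two processes

With two processes, the size seen by an operation is determined by its two neighbours in the other process. This leads to a 2-SAT encoding.

**Theorem 6.6.** *Unambiguous queue histories of two processes can be monitored in polynomial time. This holds with peeks and all four observers, and with either no capacity or a capacity given in the input.*

## 7 Stacks and queues of fixed capacity

For a fixed capacity K, a node can hold the entire contents of the object. We call adds and removes *updates*. A *read label* is an observer or a label `peek`(v). A history containing `size`(j) with j > K is rejected at once, so there are O(K) observer labels.

**The graph.** A node records:

- the time t of the last update;
- the current contents, a sequence of at most K distinct values, each *announced* or not;
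- a time ρ(λ) for each observer label λ, and for λ = `peek`(v) for each stored v.

The time ρ(λ) is the end of the last completed period between updates in which λ was enabled, or −∞ if there was none. At the source, the contents are empty and all times are −∞. There are three kinds of edges.

1. *Announcement.* An edge labelled v marks a stored, unannounced value v as announced. No other edges are labelled.
2. *Update.* An edge performs a legal update at a time t′ > t. This time is a grid point of the right kind inside the corresponding operation of H. For every read label λ enabled before the update, we require that no λ-operation lies within [ρ(λ), t], and we set ρ(λ) = t′. An added value v starts unannounced, with ρ(`peek`(v)) = −∞. Removing v requires that v is announced and that no peek of v lies within [t′, ∞).
3. *Termination.* An edge leads from a node with empty contents to the sink if the following holds for every observer label λ. If λ is enabled, no λ-operation lies within [ρ(λ), t]. If λ is disabled, none lies within [ρ(λ), ∞).

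On a source-to-sink walk, each stay of a value in the object is announced exactly once. A walk that spells a listing therefore performs every update of H exactly once. The checks involving ρ say precisely that each read operation meets a period in which it is enabled. Hence H is linearizable iff some source-to-sink walk spells a listing. The graph has n^{O(K)} nodes.

**Lemma 7.1.** *In time n^{O(K²)} one can construct a family 𝒮 such that, if H is linearizable, some source-to-sink walk spells an 𝒮-tame listing.*

Together with Lemma 3.2, this gives the remaining entries of Table 1.

**Theorem 7.2 (C2).** *Unambiguous histories of a stack or queue of capacity K, with peeks and all four observers, can be monitored in time n^{O(K²)}.*

## 8 Related Work and Discussion

**Linearizability monitoring.** Gibbons and Korach [7] established the role of distinct values for registers. Gibbons, Bruno and Phillips [6] studied stacks, queues and priority queues. Abdulla et al. [1] give efficient monitors for stacks and queues with distinct values, and for sets. The closest work is [10], whose model, matching step and critical intervals (b_v, c_v) we reuse. To our knowledge, the last three columns of Table 1 had not been classified.

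**Few processes.** Lee and Mathur [11] monitor arbitrary queue histories of p processes in time O(p·2^{2p}·n²). Theorem 6.5 shows that no such bound extends to queues with `size` unless P = NP. They also prove that queue-language reachability is NP-hard on DAGs of bounded pathwidth, but those DAGs need not come from histories. Their algorithm for order-oblivious types covers sets and priority queues with counting queries. Hence the unbounded number of processes in Theorem 4.2 is necessary, unless P = NP.

Shi et al. [12] prove upper and lower bounds for the consistency of FIFO channels with capacities. Their executions have no real-time order and no failed sends, and may use many channels. Their tractable cases include two threads when each channel is unbounded or has capacity at most one. Theorem 6.6 is in the same spirit.

**Techniques.** The exchange in Lemma 3.4 is the earliest-deadline argument for convex bipartite matching [8]. Splitting at the latest deadline, as in Lemma 3.2, follows dynamic programs from scheduling such as Baptiste's [3]. Layered formulas resemble the linear formulas of Arkin et al. [2], with an added FIFO condition on complementary literals. Their hardness rests on de Berg and Khosravi [4].

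## 9 Conclusions and Future Work

Unambiguity does not by itself make the standard containers tractable once clients can ask about their size. A negative answer to an emptiness query already separates sets and priority queues from stacks and queues. For queues with exact sizes, hardness begins at three processes.

Two questions remain open. We have not classified stacks with `full` when the capacity is part of the input. Our polynomial-time algorithms also have large exponents and have not been implemented, and we do not know whether they can be made log-linear.

## A Proofs from Section 3

**Proof of Lemma 3.2.** Let ℱ consist of all intersections of two members of 𝒮 ∪ {∅, U}. We derive triples (x, y, W), where x and y are nodes and W ∈ ℱ, by two rules.

- Derive (x, y, ∅) if an unlabelled walk, possibly of length zero, leads from x to y.
- Suppose (x, x′, W′) and (y′, y, W″) are derived, and an edge x′ → y′ has label u. If W′, {u} and W″ are pairwise disjoint and their union W is in ℱ, derive (x, y, W).

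We accept if (source, sink, U) is derived. Saturation takes polynomial time. By induction, a derived triple (x, y, W) is witnessed by a walk from x to y whose labels are the elements of W, each occurring once. This proves the second property.

Now suppose a walk spells a tame listing u_1, …, u_m. Add sentinels u_0 and u_{m+1} that exceed all of U, and put After_0 = Before_{m+1} = U. Call a pair i < j a *valley* if every u_k with i < k < j is smaller than both u_i and u_j. For a valley,

$$\{u_k:i<k<j\}=\mathrm{After}_i\cap\mathrm{Before}_j\in\mathcal F.$$

If this set is nonempty and u_k is its largest element, then (i, k) and (k, j) are valleys. By induction on j − i, we derive the triple for the part of the walk strictly between the edges labelled u_i and u_j. Since (0, m+1) is a valley, the algorithm accepts. ∎

**Proof of Lemma 3.4.** Add a source with edges to the initial nodes. Replace each edge into a node y by parallel edges, one labelled u for each u ∈ A_y ∖ B_y. Add unlabelled edges from the final nodes to a sink. Finally, give every node a loop labelled u for each u ∈ U, so that unused elements can be discarded. A source-to-sink walk that spells a listing yields a represented path.

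Conversely, let x_1, …, x_k be a represented path, and write A_i and B_i for the sets at x_i. Fix in advance a numbering of U. Let ≺ order the elements by the least i with u ∈ B_i (∞ if there is none), breaking ties by the numbering. Each B_i is an initial segment of ≺. Every initial segment belongs to the following family, which has polynomial size and does not depend on the path:

$$\mathcal I=\big\{\,B\cup(\text{the } j \text{ lowest-numbered elements of } B'\setminus B)\,\big\}.$$

Here B and B′ range over ∅, U and all the sets B_x, and 0 ≤ j ≤ |B′ ∖ B|.

Choose the lexicographically least sequence of representatives u_1, …, u_k. Insert each unused element w just before u_i, for the least i with w ∈ B_i, or at the end if there is no such i. Elements inserted at the same place go in increasing order. Using the loops, some walk spells this listing. Every element of B_i is listed before u_i.

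If w is unused, then every element smaller than w is listed before it.

For u ≺ u_i, we claim that u is listed before u_i iff u ∈ A_i ∪ B_i. The forward direction follows from monotonicity. For the converse, suppose that u ∈ A_i ∖ B_i is listed after u_i.

- If u is unused, it can replace u_i.
- If u = u_j with j > i, the two can be exchanged. Indeed u_i ∈ A_i ⊆ A_j. Also u_i ∉ B_j, because the initial segment B_j omits the smaller element u_j.

Both cases contradict minimality, which proves the claim.

The listing is therefore tame for the family of all sets I ∩ C and I ∖ C, where I ∈ ℐ and C is either U or some A_x ∪ B_x. Lemma 3.2 completes the proof. ∎

## B Proofs from Section 4

**Proof of Lemma 4.1.** Suppose q triples are pairwise disjoint. Their sets S* partition {1, …, m}. In their segments, add the ordinary token of level j just before block(j) and remove it just after. For each other segment, add a wildcard just before the first block and remove it just after the last. Every token is used once, at most one token is stored at a time, and all operations are legal.

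Conversely, take a legal linearization. Say that a token *serves* a block if it is stored at one of the block's `nonempty` operations. Only tokens can be stored at those moments, so every block is served.

Because of probe(−1), a wildcard serves blocks of at most one segment. Hence we can choose q segments in which no wildcard serves. They contain m blocks. Consecutive blocks are separated by probe(0) or probe(−1), so an ordinary token serves at most one block. There are m ordinary tokens, so they correspond one-to-one to the chosen blocks.

The only token serving a chosen block(j) must be stored at both of its `nonempty` operations. It is therefore stored throughout probe(j), and its level is at most j. The levels sum to m(m+1)/2. The indices of the chosen blocks sum to 3q(m+1), which is the same number. So each level equals the index of its block, and these indices are distinct. The q triples are thus pairwise disjoint. ∎

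**Proof of Theorem 4.2.** Part 1 is Lemma 4.1. For part 2, replace each `nonempty` by `size`(1).

For part 3, let the observing process first add K − 2 values of level −2 that are never removed. Replace each `nonempty` by add(z) · `full` · remove(z), where z is fresh and has level m + 1.

In both variants, the new observer succeeds exactly when one token is stored. The converse direction of Lemma 4.1 is therefore unchanged. The forward direction stores at most one token at a time, and in part 3 at most K values in all, so it also goes through. ∎

## C Proofs from Section 5

We use the Tightening Lemma of [10, Lemma A.1]. It states that if α < β, and every operation o of a history satisfies α < res(o) and inv(o) < β, then any linearization can be moved into (α, β) without changing its order.

**Proof of Lemma 5.1.** (⇒) Deleting the observers from a legal linearization gives condition 1. By (1), a value blocks only times in the interior of its lifetime. Hence all non-timestamps in idle periods are free, which gives condition 2.

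The busy periods are the lifetimes of their bottom values, and their endpoints are free. By Proposition 2.1, they form a path from an initial node to a final node. When a bottom value is peeked, no other value is stored, so the bottom value belongs to U. By (1), it lies in A ∖ B at its node. This gives condition 3.

(⇐) Let (s_i, t_i) be the nodes of the path, with representatives v_i. Push v_i at s_i and pop it at t_i. The definitions of A and B put these times inside the two operations.

A peek o of v_i satisfies inv(o) < t_i and res(o) > s_i. If o contains s_i or t_i, place it at a free time just inside [s_i, t_i]. Otherwise o lies within (s_i, t_i). Since v_i ∈ U, we can then place it at a time blocked by no other value.

If an `empty` meets some [s_i, t_i], it contains an endpoint of that interval, and we place it at a free time just outside. Otherwise we place it at the free time given by condition 2.

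Call the times chosen so far *cuts*. We may take them to be distinct non-timestamps. Let w be a value other than the v_i. It blocks no cut. Let α be the last cut below b_w and let β be the next cut, allowing −∞ and +∞. Then β > b_w, and so β > c_w. Thus every operation o of w satisfies α < res(o) and inv(o) < β. Assign w to the gap (α, β).

Deleting values from a legal stack sequence without observers leaves it legal. By condition 1, the values assigned to one gap therefore have a legal linearization. The Tightening Lemma moves it into that gap. It pops everything it pushes, so it can run on top of any stack and leaves that stack unchanged.

All operations placed so far are now legal. Finally, the path conditions ensure that every `nonempty` meets some (s_i, t_i), where we place it. ∎

**Proof of Theorem 5.3.** Tsitsiklis [13] proves that the following problem is strongly NP-complete. The input consists of nonnegative integers x_j and r_j ≤ d_j for 0 ≤ j ≤ k, where r_0 = d_0 = 0 and x_0 is the starting point. The question is whether a server moving on a line, at speed at most one, can visit each x_j at a time t_j ∈ [r_j, d_j].

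For a fixed visiting order, the earliest feasible times are integers. So the question is whether there are integers t_j ∈ [r_j, d_j] with |x_i − x_j| ≤ |t_i − t_j| for all i and j. Put X = max x_j and

$$P_j=t_j+x_j+X,\qquad Q_j=t_j-x_j+X.$$

The speed condition says exactly that the pairs (P_j, Q_j) form a chain in the coordinatewise order.

Let M = 2X + max d_j. One process pushes M distinct values, the i-th during (2i, 2i+1). Each pop spans (0, 2M+2). For each j, an operation `size`(2x_j) spans

$$\big(\,2(r_j+x_j+X)+1,\ \ 2(d_j+x_j+X)+2\,\big).$$

Every pop and every size query has its own process.

In a legal linearization, let P_j and Q_j count the pushes and pops before query j. These pairs form a chain. They satisfy P_j − Q_j = 2x_j and r_j ≤ P_j − x_j − X ≤ d_j. They therefore define a feasible schedule.

Conversely, a feasible schedule gives a chain with 0 ≤ Q_j ≤ P_j ≤ M. Go through the chain from (0, 0) to (M, M). Between successive pairs, perform the required pushes and then the required pops, always popping the top value. Place the pops and queries that occur after exactly i pushes inside (2i+1, 2i+2). This is a legal linearization. ∎

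## D Proofs from Section 6

**Proof of Lemma 6.3.** De Berg and Khosravi [4] prove that 3-SAT is NP-complete for formulas given with a *monotone rectilinear drawing*. In such a drawing, the variables are disjoint segments of a horizontal axis. Each clause has at most three literals. It is either all positive and drawn as a horizontal segment above the axis, or all negative and drawn below it. Vertical legs join clauses to their variables, without crossings.

Repeatedly delete any variable that does not occur with both signs, together with its clauses. This does not affect satisfiability, and we may assume that some variable remains.

Sweep the drawing from top to bottom, maintaining a left-to-right list of *wires*.

- At a positive clause, *open* one wire per leg.
- At the axis, *merge* the wires of each variable, two at a time, into a single wire. Then *split* it repeatedly until there is one wire for each leg below.
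- At a negative clause, *close* its wires.

Since there are no crossings, the wires involved in each event are adjacent.

Use one row per event. Every wire present after event r receives a fresh variable of row r. Row r contains, from left to right, the negations of the old wire variables y and the new wire variables z:

| Situation | Literals, in order | Clauses |
|---|---|---|
| wire not involved | ¬y, z | ¬y ∨ z |
| open | z_1, …, z_k | z_1 ∨ ⋯ ∨ z_k |
| merge | ¬y_1, z, ¬y_2 | ¬y_1 ∨ z and z ∨ ¬y_2 |
| split | z_1, ¬y, z_2 | z_1 ∨ ¬y and ¬y ∨ z_2 |
| close | ¬y_1, …, ¬y_k | ¬y_1 ∨ ⋯ ∨ ¬y_k |

Each row lists its old variables in the same order as the preceding row. So we can insert the new variables, row by row, into one total order that agrees with every row. Numbering the variables in this order makes the formula layered. It has polynomial size.

A satisfying assignment of the original formula extends by giving each wire the value of its original variable.

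Conversely, take a satisfying assignment of the layered formula. Truth propagates downward along wires, merges and splits. Give each original variable the value of its single wire between the merges and the splits. A true opened wire makes its variable true, and a false closed wire makes its variable false. So all original clauses hold. ∎

**Proof of Lemma 6.4.** For a variable y at position j, write q = 2j + L, so that v_y = u_q. Such indices differ by at least 10. Hence the operations of u_{q±1}, …, u_{q±4} belong to process 1.

(⇐) Take a satisfying assignment. Linearize the operations of process 1 at their midpoints, and place those of process 2 as follows.

- If y is true, enqueue v_y immediately after the last operation of step j−2 takes effect. Dequeue it between the two dequeues of step j+D−2. In both the enqueue order and the dequeue order, v_y then lies between u_{q−4} and u_{q−3}.
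- If y is false, enqueue v_y between the two enqueues of step j+2. Dequeue it immediately before the first operation of step j+D+2 takes effect. In both orders, v_y then lies between u_{q+3} and u_{q+4}.

All these times lie in the correct windows. Every value is enqueued before it is dequeued, and FIFO order holds.

The windows are disjoint, so the size differs from that of the base execution by at most one at any time. It is therefore at most L + 1 = K. It equals K throughout both pauses owned by any true literal. Each clause operation contains such a pause, and we place it there.

(⇒) Let ℓ be a legal linearization. Declare y true iff v_y is enqueued before u_{q−1}.

Define reference times ℓ_0 for the enqueues and dequeues. They agree with ℓ on process 1, and they put each stretched operation at a fresh point of its original interval. Thus ℓ_0 gives the base execution.

Let τ be the time at which the operation of some clause takes effect. The size at τ is L + 1 under ℓ, and at most L under ℓ_0. An operation can be on different sides of τ under ℓ and ℓ_0 only if it is stretched and its window contains τ. There is at most one such operation. So there is exactly one, its literal belongs to the clause, and the size at τ under ℓ_0 is exactly L. There are two cases.

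- *The literal is y.* Then ℓ(`enq`(v_y)) < τ < ℓ_0(`enq`(v_y)). Under ℓ_0, the size is L − 1 between `enq`(u_{q−1}) and `enq`(v_y). So τ precedes `enq`(u_{q−1}), and y is true.
- *The literal is ¬y.* Then ℓ_0(`deq`(v_y)) < τ < ℓ(`deq`(v_y)). Under ℓ_0, the size is L − 1 between `deq`(v_y) and `deq`(u_{q+1}). So τ follows `deq`(u_{q+1}), and ℓ dequeues u_{q+1} before v_y. By FIFO order, u_{q+1} is enqueued before v_y, and hence so is u_{q−1}. Thus y is false.

In both cases the clause is satisfied. This direction uses only the size at τ, so the proof also covers `size`(K) without a capacity. ∎

The history has O(N²) operations and K = 10N. Theorem 6.5 therefore follows from Lemmas 6.3 and 6.4.

**Proof of Theorem 6.6.** Let the two processes execute f_1, …, f_r and g_1, …, g_s. Let the Boolean variable z_{i,j} mean that f_i precedes g_j. Interleavings correspond exactly to assignments that satisfy

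$$z_{i,j}\Rightarrow z_{i-1,j}\qquad\text{and}\qquad z_{i,j}\Rightarrow z_{i,j+1}$$

wherever the indices exist. Every statement "o precedes o′" is a literal or a constant. An interleaving comes from a linearization iff o precedes o′ whenever res(o) ≤ inv(o′), and these are unit clauses.

The interleaving is legal iff the following conditions hold.

1. Each value is enqueued before its other operations, and dequeued, if at all, after them. These are unit clauses.
2. Let u ≠ v, and let o be a peek or dequeue of v. If `enq`(u) precedes `enq`(v), then `deq`(u) exists and precedes o. These clauses have at most two literals.
3. Each observer sees a size that enables it, and each enqueue sees a size below the capacity, if there is one.

For the third condition, put z_{i,0} = false and z_{i,s+1} = true. Exactly j operations of the second process precede f_i iff ¬z_{i,j} ∧ z_{i,j+1}. The size that f_i then sees is determined by i and j. If that size is not allowed, add the clause z_{i,j} ∨ ¬z_{i,j+1}. Treat the g_j symmetrically.

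The result is a 2-SAT instance of size O(n²). ∎

## E Proofs from Section 7

**Proof of Lemma 7.1.** Let ≺ order the values by b_v, with ties broken in a fixed way. Among the legal linearizations, choose one whose sequence of added values is lexicographically least.

*Claim.* Suppose that w ≺ v, that their lifetimes are disjoint, and that b_v ∉ [s_w, t_w]. Then the lifetime of w comes first iff c_w < s_v.

If the lifetime of w comes first, then c_w < t_w < s_v by (1). Suppose instead that t_v < s_w and c_w < s_v. Since s_w < b_w ≤ b_v and b_v ∉ [s_w, t_w], we have t_w < b_v. Therefore

$$[s_v,t_v]\subset(c_w,b_w)\qquad\text{and}\qquad[s_w,t_w]\subset(c_v,b_v).$$

Every operation of a value u contains (c_u, b_u). So we may exchange the lifetimes of v and w, placing the peeks of each immediately before its removal. The states change only by this renaming, so all other peeks and all observers remain legal. The sequence of added values becomes lexicographically smaller. This contradiction proves the claim.

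*Announcement times.* For a value v, put v_0 = v. As long as some lifetime lies strictly inside that of v_k, let v_{k+1} be the ≺-largest value with such a lifetime. This gives a chain v_0, …, v_h. Its values are all stored at once, so h < K. (For a queue, h = 0.)

Announce v just after v_h is added, breaking ties between announcements arbitrarily. This moment lies in the lifetime of every v_k. We obtain a walk that spells a listing.

*Tameness.* Fix v and its chain. Let X be the set of values whose lifetime contains one of the times s_{v_k}, t_{v_k} or b_{v_k}, for 0 ≤ k ≤ h. No time belongs to more than K lifetimes, so |X| ≤ 3K². All the v_k belong to X.

Take u ≺ v with u ∉ X, and let k be the largest index with u ≺ v_k. The lifetime of u is not inside that of v_k. Otherwise v_{k+1} would exist, and since u ≠ v_{k+1}, we would have u ≺ v_{k+1}. The lifetime of u also contains neither endpoint of the lifetime of v_k. So the two lifetimes are disjoint.

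The value u is announced during its own lifetime, and v is announced during that of v_k. By the claim,

$$u\text{ is announced before }v\iff c_u<s_{v_k}.$$

The sets Before and After for v are thus determined by three pieces of data:

- the at most K pairs (v_k, s_{v_k});
- the set X;
- the subset of X that is announced before v.

There are n^{O(K²)} possibilities for these data. Let 𝒮 contain the two sets described by each possibility. Then 𝒮 can be constructed from H alone, and the listing is 𝒮-tame. ∎
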